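# On the uniqueness of phase retrieval CT: square integrability is the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phase retrieval computed tomography (CT), only the square of the Radon transform of a real image is observed. The model serves as a nonlinear test problem for iterative regularization, including the recent denoiser driven method DDIR. We ask whether such data determine the image, and we show that the answer changes exactly at square integrability. In $L^2$, every nonnegative lower semicontinuous image is determined up to a global sign, and so is a generic image of arbitrary sign. In $L^p$ with $p<2$, every nonzero smooth nonnegative image admits arbitrarily small perturbations, supported in an arbitrarily small disc, that leave the data unchanged. Moreover, smooth positive data with the natural boundary behavior always have infinitely many $L^p$ solutions, whether or not they satisfy the consistency conditions of tomography. Finally, for noise level $\delta$, we identify $o(\sqrt{\log(1/\delta)})$ as the sharp $L^2$ growth bound under which the discrepancy principle forces convergence.

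## 1. Introduction

Many imaging devices record the intensity of a signal and lose its sign. In tomography this leads to the problem of recovering a real function $u^\dagger$ on the open unit disc $B\subset\mathbb R^2$ from data $v^\delta$ with
$$\|v^\delta-\mathcal G(u^\dagger)\|\le\delta,\qquad \mathcal G(u):=|Ru|^2,\tag{1.1}$$
where $R$ is the Radon transform. This is the model of Schlieren tomography, for which Kaczmarz methods were studied in [10].

Under the name *phase retrieval CT*, a discretization of (1.1) is the nonlinear experiment of Bajpai, Giri, Jahn and Jha [3] for their denoiser driven iterative regularization (DDIR). Their analysis is set in Hilbert spaces and assumes that every solution is a fixed point of a contractive denoiser. It therefore presupposes uniqueness. Since $\mathcal G(-u)=\mathcal G(u)$, uniqueness can hold at best up to a global sign. Does it hold in that sense, and does the Hilbert space setting matter?

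If all candidates are required to be nonnegative, a square root reduces (1.1) to ordinary CT. However, DDIR and Landweber-type methods impose no such constraint, and the unknown in Schlieren tomography takes both signs.

The general theory of real phase retrieval [4] only restates the question: $\mathcal G(u)=\mathcal G(w)$ means that $R(u+w)$ and $R(u-w)$ live on disjoint sets. Uniqueness theorems are available for unsigned coefficients in band-limited frames [1], for diffraction patterns of discrete projections [8], and for phaseless scattering data that reduce to the linear Radon transform [13]. These results concern other measurements, and we know of none that settles the question for (1.1).

We prove that **a nonzero smooth nonnegative image is determined up to sign in $L^p(B)$ if and only if $p\ge2$.** Both directions hold in a stronger form.

* In $L^2$, uniqueness holds for all nonnegative lower semicontinuous images, which include pixel images (Theorem 3.2). It also holds for a dense $G_\delta$ set of all images (Theorem 3.3).
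* For $p<2$, a nonzero smooth nonnegative image is not even an isolated solution (Theorem 5.3). For smooth positive data, consistent or not, exact solutions approximate in the sense of distributions every smooth image whose data lie uniformly below them (Theorem 5.4).

The uniqueness proof adapts two known ideas: integer-valued $H^{1/2}$ functions are constant [5], and a sharp transition has logarithmically large $H^{1/2}$ energy [2]. The main work is the nonuniqueness proof, where a choice of signs must satisfy infinitely many linear conditions exactly. We correct errors by ever finer oscillations, in the spirit of convex integration [7, 14]. Our corrections are sign flips on strips that never cross and become thin very quickly. This geometry makes the limit an $L^p$ function rather than merely a distribution.

Section 2 fixes notation and assumptions, and Section 3 proves uniqueness. Section 4 introduces the sign-flipping iteration, whose convergence and consequences are treated in Section 5. Section 6 discusses sharpness and iterative regularization, and Section 7 concludes.

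## 2. Preliminaries and assumptions

Images are real-valued and extended by zero outside $B$. We put $L^{2-}(B):=\bigcap_{1\le p<2}L^p(B)$, $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $\omega:=(\cos\theta,\sin\theta)$. The *sinogram* of $u\in L^1(B)$ is
$$Ru(s,\theta)=\int_{\mathbb R}u(s\omega+t\omega^\perp)\,dt,\qquad (s,\theta)\in Z:=(-1,1)\times\mathbb T.$$
Identities between sinograms are understood almost everywhere. Sinograms are *even*, that is, invariant under $(s,\theta)\mapsto(-s,\theta+\pi)$.

We also write $s=\cos\phi$ and use the sets
$$Y:=(0,\pi)\times\mathbb T,\qquad X:=(0,\pi/2)\times\mathbb T$$
with the measure $d\phi\,d\theta$. A function on $X$ is identified with its even extension.

The functions $e_{m,l}:=\sin(m\phi)e^{il\theta}$, with $m\ge1$ and $l\in\mathbb Z$, form an orthogonal basis of $L^2(Y)$. The even ones are those with $m+l$ odd. They form an orthogonal basis of $L^2(X)$, with coefficients $c_{m,l}(g):=\frac2{\pi^2}\int_Xg\,\overline{e_{m,l}}$.

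**Proposition 2.1** (Cormack [6]). *The complex space $L^2(B)$ has an orthogonal basis of rescaled Zernike polynomials $z_{m,l}$, indexed by $|l|<m$ with $m+l$ odd, such that*
$$Rz_{m,l}=e_{m,l},\qquad\|z_{m,l}\|_2^2=\pi m/4.$$
*Those with $m\le n+1$ span the polynomials of degree at most $n$.*

Thus $R:L^2(B)\to L^2(Y)$ is injective and compact. We denote the closure of its range by $\mathcal H$. A function $g\in L^2(X)$ belongs to $\mathcal H$ exactly when it satisfies the *consistency conditions*
$$c_{m,l}(g)=0\quad\text{for all }(m,l)\in\mathcal I:=\{1\le m<|l|,\ m+l\text{ odd}\}.\tag{2.1}$$

For $u\in L^2(B)$, extend $Ru$ to $\mathbb T^2$ as an odd function of $\phi$. For a coordinate vector $\mathbf e$, let $\Delta(t):=\|Ru(\cdot+t\mathbf e)-Ru\|^2_{L^2(\mathbb T^2)}$. Since only indices $|l|<m$ occur, Parseval's identity gives $\Delta(t)\le C\sum|c_{m,l}(Ru)|^2\min\{1,m^2t^2\}$. Hence
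$$\Delta(t)\le Ct\|u\|_2^2,\qquad\int_0^\infty\frac{\Delta(t)}{t^2}\,dt\le C\|u\|_2^2.\tag{2.2}$$
In particular $Ru\in H^{1/2}(\mathbb T^2)\subset L^4(\mathbb T^2)$, so $\mathcal G:L^2(B)\to L^2(Z)$ is a continuous quadratic map.

For even $g\in L^1(Z)$, let $R^{-1}g$ be the tempered distribution on $\mathbb R^2$ whose Fourier transform at $\rho\omega$ is
$$\hat g(\rho,\theta):=\int_{-1}^1g(s,\theta)e^{-i\rho s}\,ds.$$
For each test function $\varphi$, the functional $g\mapsto\langle R^{-1}g,\varphi\rangle$ is bounded on $L^1(Z)$. The Fourier slice theorem gives $R^{-1}Ru=u$. By approximation, $R^{-1}g$ is supported in $\overline B$ whenever $g\in\mathcal H$. If it is also integrable, then its sinogram is $g$.

Sections 4 and 5 construct a sinogram that takes, on each line, one of two prescribed values $-P$ and $J-P$. We do this under the following assumption.

**Assumption 2.2.** The real functions $J,P\in C^\infty(\mathbb T^2)$ satisfy:

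* **(A1)** $P=\beta\sin\phi$ and $\sin\phi=\kappa J$ for some $\beta,\kappa\in C^\infty(\mathbb T^2)$.
* **(A2)** $c_0\sin\phi\le P\le J-c_0\sin\phi$ on $X$ for some $c_0>0$.

## 3. Uniqueness in $L^2$

The basic tool is a bound on how much a sinogram can change sign while rarely being small.

**Lemma 3.1.** *Let $Q\subset Y$ be a closed coordinate rectangle, $c>0$ and $0<\delta<1/2$. Suppose that $w\in L^2(B)$ satisfies $|Q\cap\{|Rw|<c\}|\le\delta$. Then $E:=Q\cap\{Rw>0\}$ satisfies*
$$\min\{|E|,|Q\setminus E|\}\le C(Q,c)\,\frac{1+\|w\|_2^2}{\log(1/\delta)}.$$

*Proof.* Put $M:=1+\|w\|_2^2$ and regard $Q$ as a planar rectangle. For a coordinate vector $\mathbf e$, let $\mu(t)$ be the measure of the set of $y\in Q$ with $y+t\mathbf e\in Q$ and $1_E(y)\ne1_E(y+t\mathbf e)$. Convexity of $Q$ and the hypothesis give
$$\mu(t+t')\le\mu(t)+\mu(t'),\qquad\mu(t)\le c^{-2}\Delta(t)+2\delta.$$
By (2.2), $\int_\delta^{\sqrt\delta}\mu(t)t^{-2}dt\le CM$. Hence some $t\le\sqrt\delta$ satisfies $\mu(t)/t\le CM/\log(1/\delta)$.

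Write any $T\in[0,2\pi]$ as a multiple of $t$ plus a remainder smaller than $t$. Subadditivity and the first bound in (2.2) yield
$$\mu(T)\le2\pi\mu(t)/t+CM\sqrt\delta\le CM/\log(1/\delta).$$
This holds in both coordinate directions. Joining two points of $Q$ by a horizontal and a vertical segment, we obtain
$$2|E|\,|Q\setminus E|=\iint_{Q\times Q}|1_E(y)-1_E(y')|\,dy\,dy'\le CM/\log(1/\delta).$$
One of the two sets has measure at least $|Q|/2$, so the assertion follows. ∎

Letting $\delta\to0$, we see that $Rw$ has constant sign almost everywhere on each connected open set on which $|Rw|$ is locally bounded away from zero.

### 3.1. Nonnegative images

**Theorem 3.2.** *Let $0\ne u^\dagger\in L^2(B)$ be nonnegative and lower semicontinuous. Suppose that $w_\delta\in L^2(B)$ satisfy*
$$\|\mathcal G(w_\delta)-\mathcal G(u^\dagger)\|_{L^1(Z)}=O(\delta),\qquad\|w_\delta\|_2^2=o(\log(1/\delta))\tag{3.1}$$
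*as $\delta\to0$. Then, for a suitable choice of signs, $\pm Rw_\delta\to Ru^\dagger$ in $L^2(Z)$ and $\pm w_\delta\to u^\dagger$ as distributions. In particular, the only solutions of $\mathcal G(w)=\mathcal G(u^\dagger)$ in $L^2(B)$ are $\pm u^\dagger$.*

*Proof.* Put $b:=Ru^\dagger$, and let $\mathcal O\subset Y$ be the open set of lines that meet the open set $\{u^\dagger>0\}$. Then $b$ vanishes outside $\mathcal O$ and is locally bounded away from zero in $\mathcal O$. The set $\mathcal O$ is the union of the curves $\cos\phi=x\cdot\omega$ with $u^\dagger(x)>0$. Any two of these curves meet, since any two points lie on a line. Hence $\mathcal O$ is connected.

Because $(|Rw_\delta|-b)^2\le|\mathcal G(w_\delta)-b^2|$, we have $\||Rw_\delta|-b\|^2_{L^2(Z)}=O(\delta)$. By Chebyshev's inequality and Lemma 3.1, on each closed rectangle $Q\subset\mathcal O$ the less frequent sign of $Rw_\delta$ occupies measure $o(1)$.

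Replace $w_\delta$ by $-w_\delta$ where necessary, so that $|Q\cap\{Rw_\delta\le0\}|\to0$ for one fixed rectangle. This property passes to overlapping rectangles and hence, by connectedness, to all rectangles in $\mathcal O$. Therefore
$$\|Rw_\delta-b\|_{L^2(Z)}\le\||Rw_\delta|-b\|_{L^2(Z)}+2\|b\,1_{\{Rw_\delta\le0\}}\|_{L^2(Z)}\to0.$$
Applying $R^{-1}$ gives convergence as distributions. The last assertion is the case $w_\delta\equiv w$. ∎

### 3.2. Images of arbitrary sign

Some images that change sign are not determined. Let $g_1,g_2\in C_c^\infty(-1,1)$ be nonzero even functions of $s$ with disjoint supports. By Proposition 2.1, $g_1+g_2$ and $g_1-g_2$ are sinograms of $L^2$ images, and they have the same modulus. The next theorem shows that this is exceptional.

**Theorem 3.3.** *The images $u\in L^2(B)$ for which $\mathcal G(w)=\mathcal G(u)$ has only the solutions $\pm u$ in $L^2(B)$ form a dense $G_\delta$ set.*

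*Proof.* Let $\mathcal F_n$ consist of those $u$ for which some $w$ satisfies
$$\|w\|_2\le n,\qquad|Rw|=|Ru|,\qquad\min_\pm\|R(w\pm u)\|_{L^2(Y)}\ge1/n.\tag{3.2}$$
The complement of the set in question is $\bigcup_n\mathcal F_n$, and each $\mathcal F_n$ is closed because $R$ is compact. By Baire's theorem it suffices to show that $\mathcal F_n$ has empty interior. Suppose instead that it contains a neighborhood of a polynomial $u\ne0$.

We have $Ru=A\sin\phi$, where $A$ is a polynomial in $(s,\cos\theta,\sin\theta)$ whose zero set is null. The semialgebraic set $\{A\ne0\}$ has finitely many components. Let $\Sigma$ be the finite set of $\pm1$-valued functions that are constant on each of them. By Hardt's theorem [12], the continuous semialgebraic function $|A|$ is a trivial fibration over some interval $(0,t_0)$. Consequently, for $0<t<t_0$, each component of $\{A\ne0\}$ contains exactly one component of $\{|A|>t\}$.

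Fix a real polynomial $q$ and a constant $C_q>0$ with $|Rq|\le C_q\sin\phi$. For small $t>0$, let $w_t$ satisfy (3.2) with $u+tq$ in place of $u$. By Lemma 3.1 there is $\sigma\in\Sigma$ with $Rw_t=\sigma R(u+tq)$ on $\{|A|>C_qt\}$. We may take the same $\sigma$ along a sequence $t\to0$. On the remaining set, whose measure tends to zero, both sides are $O(t)$. Thus
$$Rw_t=\sigma Ru+t\,\sigma Rq+o(t)\quad\text{in }L^2(Y).$$
By (3.2), $\sigma$ is not constant. Since $\mathcal H$ is a closed subspace, we obtain first $\sigma Ru\in\mathcal H$ and then $\sigma Rq\in\mathcal H$.

A real vector space is not a finite union of proper subspaces. Hence a single nonconstant $\sigma\in\Sigma$ satisfies $\sigma Rq\in\mathcal H$ for all polynomials $q$. Let $j,k\ge0$ be integers, not both zero. For $m>j$, the function $e_{m-j,m-1+k}$ is orthogonal to $\mathcal H$, so
$$0=2\int_Y\sigma\,e_{m,m-1}\,\overline{e_{m-j,m-1+k}}=\int_Y\sigma\,\big(\cos j\phi-\cos(2m-j)\phi\big)e^{-ik\theta}.$$
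Letting $m\to\infty$ gives $\int_Y\sigma\cos(j\phi)e^{-ik\theta}=0$, and conjugation gives the same for negative $k$. Hence $\sigma$ is constant, a contradiction. ∎

## 4. An iteration for two-valued sinograms

Let Assumption 2.2 hold. We seek a set $E\subset X$ such that $J1_E-P$ satisfies (2.1).

### 4.1. The method

An *edge of degree $N$* is a trigonometric polynomial $\gamma:\mathbb T\to[0,\pi/2]$ of degree at most $N$ with $|\gamma'|\le1/10$. We write $X_\gamma:=\{0<\phi<\gamma(\theta)\}$. Ordered edges $0=\gamma_0\le\dots\le\gamma_n=\pi/2$ divide $X$ into *cells*.

For $k\ge3$ we use the scales
$$N_k:=2^{k^2},\qquad K_k:=2^kN_k,\qquad\text{so that}\quad N_{k+1}=2^{k+1}K_k\le N_k^2.$$
A sequence is *negligible* if it is $O(N_k^{-r})$ for every $r$. An example is $e^{-c2^k}$ with $c>0$.

At stage $k$ we have a union of cells $E_k$. We define
$$g_k:=J1_{E_k}-P,\qquad\mathcal E_k:=\sum_{\mathcal I}m\,|c_{m,l}(g_k)|,\qquad q_k:=\sum_{\mathcal I,\ |l|\le K_k}c_{m,l}(g_k)\,e_{m,l}.$$
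The *defect* $\mathcal E_k$ measures the violation of (2.1), and the real function $q_k$ is the low-frequency part of that violation. The step size $\epsilon_k\in[0,1]$ is required to satisfy
$$(1-\epsilon_k)\mathcal E_k\le c_0\epsilon_k.\tag{4.1}$$
Each step changes at most a fraction $\epsilon_k$ of every cell, so that $g_{k+1}$ has nearly the same local averages as $(1-\epsilon_k)(g_k-q_k)$.

**Algorithm 1.** Choose $k_0\ge3$, divide $X$ into $N_{k_0}^6$ cells of equal constant width, and set $E_{k_0}:=\emptyset$. Choose any $\epsilon_{k_0}\in(0,1]$ satisfying (4.1). For $k=k_0,k_0+1,\dots$:

1. Put $f_k:=\big(\epsilon_kP-(1-\epsilon_k)q_k\big)/J=\kappa\big(\epsilon_k\beta-(1-\epsilon_k)q_k/\sin\phi\big)$.
2. For each $\theta$, divide every cell into $(N_{k+1}/N_k)^6$ equal parts. This gives subcells $\{\gamma(\theta)<\phi<\gamma(\theta)+d(\theta)\}$.
3. For each subcell, let $a$ be a best uniform approximation of $\theta\mapsto f_k(\gamma(\theta),\theta)$ among the trigonometric polynomials $\mathbb T\to[0,\epsilon_k]$ of degree at most $N_{k+1}/2$.
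4. Split the subcell into three cells along $\gamma+ad$ and $\gamma+\epsilon_kd$. Include the lowest in $E_{k+1}$ and exclude the middle one. On the highest, let $E_{k+1}$ agree with $E_k$.
5. Set $\epsilon_{k+1}:=\mathcal E_{k+1}/(c_0+\mathcal E_{k+1})$.

The new curves are edges of degree $N_{k+1}$. Indeed, their degree is at most $N_k+N_{k+1}/2$, and
$$(\gamma+ad)'=(1-a)\gamma'+a(\gamma+d)'+a'd.$$
Since $d\le2N_{k+1}^{-6}$, Bernstein's inequality shows that the largest slope increases by at most $N_{k+1}^{-5}$. These increments sum to less than $1/10$.

At stage $k$ there are $3^{k-k_0}N_k^6\le N_k^7$ cells. Hence $1_{E_k}$ is a sum of at most $N_k^7$ functions $\pm1_{X_\gamma}$. Finiteness of $\mathcal E_k$ follows from Lemma 4.2(i) below.

Throughout, constants $C$ and negligible sequences $\eta_k$ may change from line to line. They depend on the data in Assumption 2.2, but not on $k_0$ or $\epsilon_{k_0}$.

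### 4.2. Decay of the defect

The slope bound enters through the following estimate.

**Proposition 4.1.** *Let $\gamma$ be an edge of degree $N$, and let $m,n$ be integers with $|m|\le2|n|$. Then the $n$-th Fourier coefficient of $e^{im\gamma}$ has modulus at most $e^{-|n|/(2N)}$.*

*Proof.* The maximum principle gives $|\gamma'(\theta+iy)|\le e^{N|y|}/10$. Hence $|\operatorname{Im}\gamma(\theta\pm i/N)|\le1/(4N)$. Moving the contour of integration to $\operatorname{Im}\theta=-\operatorname{sgn}(n)/N$ bounds the coefficient by $\exp\big(-|n|/N+|m|/(4N)\big)$. ∎

**Lemma 4.2.** *For all $k\ge k_0$ the following holds.*

(i) $\displaystyle\sum_{\mathcal I,\ |l|>K_k}m\,|c_{m,l}(g_k)|\le\eta_k$.

(ii) *We have $0\le f_k\le\epsilon_k$ on $\overline X$, and $|a(\theta)-f_k(\phi,\theta)|\le C\epsilon_kN_{k+1}^{-5}$ on each subcell.*

*Proof.* (i) The function $g_k$ is a sum of at most $N_k^7+1$ terms $\pm F1_{X_\gamma}$, where $F\in\{J,P\}$ and $\gamma$ is an edge of degree $N_k$. Fix $m<|l|$ with $|l|>K_k$. Truncating the Fourier series of $F$ at degree $|l|/4$ in each variable changes $c_{m,l}(F1_{X_\gamma})$ by at most $C_r|l|^{-r}$, for any $r$.

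What remains is a linear combination, with coefficients bounded in $\ell^1$, of the integrals
$$\int_{\mathbb T}e^{-in\theta}\int_0^{\gamma(\theta)}e^{im'\phi}\,d\phi\,d\theta,\qquad|m'|\le\tfrac54|l|,\quad|n|\ge\tfrac34|l|>N_k.$$
For $m'=0$ the integral vanishes, because $\gamma$ has degree at most $N_k$. Otherwise the inner integral equals $(e^{im'\gamma}-1)/(im')$, and Proposition 4.1 applies. Therefore
$$|c_{m,l}(g_k)|\le N_k^7\big(C_r|l|^{-r}+Ce^{-|l|/(4N_k)}\big).$$
Multiply by $m$ and sum over $m<|l|$ and $|l|>2^kN_k$. Since $r$ is arbitrary, the result is negligible.

(ii) The quotient $\sin(m\phi)/\sin\phi$ is a sum of $m$ exponentials. Hence $q_k/\sin\phi$ is a trigonometric polynomial of degree at most $K_k$ in each variable, whose coefficients have $\ell^1$ norm at most $\mathcal E_k$. By (4.1), $(1-\epsilon_k)|q_k|\le c_0\epsilon_k\sin\phi$ on $X$, so (A2) gives $0\le f_k\le\epsilon_k$. Also $|\partial_\phi f_k|\le C\epsilon_kK_k$. Thus, for fixed $\theta$, $f_k$ varies by at most $C\epsilon_kN_{k+1}^{-5}$ across a subcell.

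It remains to approximate $f_k(\gamma(\theta),\theta)$, where $\gamma$ is an edge of degree $N_k$. First truncate $\kappa$ and $\beta$ at degree $K_k$. This changes $f_k$ by at most $\epsilon_k\eta_k$ and leaves a combination of terms $e^{im\gamma(\theta)}e^{il\theta}$ with $|m|,|l|\le2K_k$, whose coefficients have $\ell^1$ norm at most $C\epsilon_k$. Next truncate each $e^{im\gamma}$ at degree $K_k$. By Proposition 4.1, the error in each term is at most $\sum_{|n|>K_k}e^{-|n|/(2N_k)}$, which is negligible.

Taking real parts gives a polynomial $\tilde a$ of degree at most $3K_k\le N_{k+1}/2$ within $\epsilon_k\eta_k$ of $f_k(\gamma(\theta),\theta)$. Then $(\tilde a+\epsilon_k\eta_k)/(1+2\eta_k)$ has values in $[0,\epsilon_k]$ and error at most $2\epsilon_k\eta_k\le C\epsilon_kN_{k+1}^{-5}$. The best approximation $a$ does at least as well. ∎

**Lemma 4.3.** *Let $k_0$ be sufficiently large. For $k\ge k_0$ and $\psi\in C^1(\overline X)$,*
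$$\Big|\int_X\big(g_{k+1}-(1-\epsilon_k)(g_k-q_k)\big)\psi\Big|\le C\epsilon_k\big(N_{k+1}^{-5}\|\psi\|_\infty+N_{k+1}^{-6}\|\partial_\phi\psi\|_\infty\big).\tag{4.2}$$
*Moreover:*

(i) *For each fixed start, the sequence $(\epsilon_k)$ is negligible.*

(ii) *We have $\sum_{k>k_0}\epsilon_k\to0$ as $k_0\to\infty$.*

(iii) *For each $r$ there is $k(r)$ such that, if $k_0\ge k(r)$ and $\epsilon_{k_0}\le N_{k_0}^{-r}$, then $\epsilon_k\le N_k^{-r}$ for all $k\ge k_0$.*

*Proof.* The function tested in (4.2) equals $J\varrho$, where
$$\varrho:=1_{E_{k+1}}-(1-\epsilon_k)1_{E_k}-f_k.$$
Fix $\theta$ and a subcell. By step 4 and Lemma 4.2(ii),
$$\int_\gamma^{\gamma+d}|\varrho|\,d\phi\le2\epsilon_kd,\qquad\Big|\int_\gamma^{\gamma+d}\varrho\,d\phi\Big|=\Big|\int_\gamma^{\gamma+d}(a-f_k)\,d\phi\Big|\le C\epsilon_kN_{k+1}^{-5}d.$$
On this interval $J\psi$ differs from its value at $\gamma$ by at most $2N_{k+1}^{-6}\|\partial_\phi(J\psi)\|_\infty$. Summing over the subcells and integrating in $\theta$ proves (4.2).

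Apply (4.2) to $\psi=\overline{e_{m,l}}$ with $m<|l|\le K_{k+1}$. The right side is at most $C\epsilon_k2^kN_{k+1}^{-5}$, and the weights $m$ of these indices sum to at most $K_{k+1}^3$. The coefficients of $g_k-q_k$ on $\mathcal I$ vanish for $|l|\le K_k$. Using Lemma 4.2(i) at stages $k$ and $k+1$, we get
$$\mathcal E_{k+1}\le C2^{4k}N_{k+1}^{-2}\epsilon_k+\eta_k+\eta_{k+1}.$$
Since $\epsilon_{k+1}\le\mathcal E_{k+1}/c_0$, for large $k_0$ this gives
$$\epsilon_{k+1}\le\epsilon_k/N_{k+1}+\eta_k.\tag{4.3}$$

Assertion (ii) follows because $\epsilon_k\le1$. For fixed $r$, both $(N_{k+1}/N_k)^r/N_{k+1}$ and $N_{k+1}^r\eta_k$ tend to zero. Hence (4.3) implies
$$N_{k+1}^r\epsilon_{k+1}\le\tfrac12N_k^r\epsilon_k+\tfrac12\qquad\text{for }k\ge\max\{k_0,k(r)\}.$$
This proves (i) and (iii). ∎

## 5. Convergence analysis

### 5.1. Convergence in $L^p$

To pass from sinograms to images, we show that thin strips have small inverse Radon transforms when $p<2$. The proof is an elementary version of the kernel localization used for Fourier integral operators [15].

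**Lemma 5.1.** *Let $F\in C^\infty(\mathbb T^2)$, $1\le p<2$ and $\alpha:=(2-p)/(6p)$. Let $\sigma$ be a sum of $n$ functions $\pm1_{X_\gamma}$, with edges $\gamma$ of degree $N\ge1$. Suppose that $\int_0^{\pi/2}|\sigma|\,d\phi\le2\epsilon$ for all $\theta$, where $0\le\epsilon\le1$. Then*
$$\|R^{-1}(F\sigma)\|_{L^p(2B)}\le C(F,p)\,nN\epsilon^\alpha.$$

*Proof.* We may assume $\epsilon>0$. Choose an even $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $\chi_1(\rho):=\chi(\rho)-\chi(2\rho)$. Decompose $R^{-1}(F\sigma)$ with the radial Fourier multipliers $\chi(\epsilon^{1/2}\rho)$ and $\chi_1(\rho/\lambda)$, where $\lambda=2^j\epsilon^{-1/2}$ and $j\ge1$. Since $|\widehat{F\sigma}|\le C\epsilon$, the low-frequency piece has $L^2$ norm at most $C\epsilon^{1/2}\le C\epsilon^\alpha$.

For the other pieces it suffices to treat a single term $g=F1_{X_\gamma}$. Let $w_\lambda$ be the piece of $R^{-1}g$ at frequency $\lambda$, and put $\hat g_+:=\int_0^1ge^{-i\rho s}ds$. By evenness, $\hat g(\rho,\theta)=\hat g_+(\rho,\theta)+\hat g_+(-\rho,\theta+\pi)$, and so
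$$w_\lambda(x)=\frac1{4\pi^2}\int_{\mathbb T}\int_{\mathbb R}\hat g_+(\rho,\theta)\chi_1(\rho/\lambda)e^{i\rho x\cdot\omega}|\rho|\,d\rho\,d\theta.$$
Integration by parts in $\phi$ gives
$$i\rho\,\hat g_+=F(\gamma,\theta)e^{-i\rho\cos\gamma}-F(0,\theta)e^{-i\rho}-\int_0^1\gamma\,\partial_\phi F(t\gamma,\theta)\,e^{-i\rho\cos(t\gamma)}\,dt.\tag{5.1}$$
Hence $|\hat g|\le C/|\rho|$, and Plancherel's theorem yields $\|w_\lambda\|_2\le C$.

By (5.1), $w_\lambda$ is also a superposition, of total weight three, of functions
$$W(x)=\int_{\mathbb T}A(\theta)\,\lambda\Psi'(\lambda y_1)\,d\theta,\qquad y_1:=x\cdot\omega-S(\theta).$$
Here $\Psi(y):=-\frac1{4\pi^2}\int\chi_1(\rho)|\rho|^{-1}e^{i\rho y}d\rho$ is a Schwartz function, $\|A\|_{C^1}\le C$, and $S=\cos(t\gamma)$ for some $t\in[0,1]$. Put $y_2:=\partial_\theta y_1$. For fixed $\theta$, the map $x\mapsto(y_1,y_2)$ is a rigid motion. By Bernstein's inequality, $|\partial_\theta y_2|\le CN$ on $2B$.

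Split the integrand with the cutoff $\chi(\lambda^{1/3}y_2)$. The part containing the cutoff has $L^1$ norm at most $C\lambda^{-1/3}$, as one sees by integrating in $(y_1,y_2)$ first. In the other part, write $\lambda\Psi'(\lambda y_1)=y_2^{-1}\partial_\theta[\Psi(\lambda y_1)]$ and integrate by parts in $\theta$. We have
$$\Big|\partial_\theta\frac{A\,(1-\chi(\lambda^{1/3}y_2))}{y_2}\Big|\le CN\lambda^{2/3},\qquad\int_{2B}|\Psi(\lambda y_1)|\,dx\le\frac C\lambda.$$
Thus $\|w_\lambda\|_{L^1(2B)}\le CN\lambda^{-1/3}$.

Interpolating with the $L^2$ bound gives $\|w_\lambda\|_{L^p(2B)}\le CN\lambda^{-2\alpha}$. Summation over $\lambda$ and over the $n$ terms completes the proof. ∎

**Theorem 5.2.** *Let Assumption 2.2 hold and let $k_0$ be sufficiently large. Then the sets $E_k$ of Algorithm 1 converge in measure to a set $E$, and $J1_E-P$ is the sinogram of a function in $L^{2-}(B)$. For $1\le p<2$,*
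$$\|R^{-1}(J1_E)\|_{L^p(2B)}\le C_p\sum_{k\ge k_0}N_k^{16}\epsilon_k^\alpha.\tag{5.2}$$

*Proof.* For every $\theta$, step 4 gives $\int|1_{E_{k+1}}-1_{E_k}|\,d\phi\le\pi\epsilon_k/2$. By Lemma 4.3(i), $1_{E_k}$ therefore converges in $L^1(X)$ to an indicator function $1_E$. Since $\mathcal E_k=c_0\epsilon_k/(1-\epsilon_k)\to0$, the limit $g:=J1_E-P$ satisfies (2.1). Hence $R^{-1}g$ is supported in $\overline B$.

Apply Lemma 5.1 to $F=J$ and $\sigma=1_{E_{k+1}}-1_{E_k}$, with $nN\le2N_{k+1}^8\le2N_k^{16}$. Summing over $k$ gives (5.2), and the series converges for every $p<2$ because $(\epsilon_k)$ is negligible. The same lemma with $F=P$ and $\sigma=1_X$ gives $R^{-1}P\in L^p(2B)$. Thus $R^{-1}g\in L^{2-}(B)$, and its sinogram is $g$. ∎

### 5.2. Nonuniqueness for $p<2$

Two choices of $J$, $P$ and the first step size now give the main results.

**Theorem 5.3.** *Let $u^\dagger\in L^2(B)$ and $x_0\in B$. Suppose that $Ru^\dagger$ is smooth and nowhere zero on a neighborhood of the set of lines through $x_0$. Then, for every $1\le p<2$ and $\varepsilon>0$, there is a nonzero $h\in L^{2-}(B)$, supported within distance $\varepsilon$ of $x_0$, such that*
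$$\|h\|_p<\varepsilon\qquad\text{and}\qquad\mathcal G(u^\dagger-h)=\mathcal G(u^\dagger).$$
*The hypothesis holds, in particular, if $0\le u^\dagger\in C^\infty(\overline B)$ and $u^\dagger(x_0)>0$.*

*Proof.* The lines through $x_0$ form a compact connected set. After a change of sign, $Ru^\dagger$ is therefore smooth and positive on all lines meeting a closed disc $B'\subset B$ centered at $x_0$, of radius less than $\varepsilon$. Translate and rescale so that $B'$ is the closed unit disc. This changes $L^p$ norms by a fixed factor. Put
$$J:=2Ru^\dagger(\cos\phi,\theta),\qquad c_0:=\tfrac12\min J,\qquad P:=c_0\sin\phi.$$
Assumption 2.2 holds. Since $P$ is the sinogram of $\frac{c_0}21_{B'}$, we have $\mathcal E_{k_0}=0$, and every first step size is admissible.

Take $r:=17/\alpha$, $k_0\ge k(r)$ and $\epsilon_{k_0}:=N_{k_0}^{-r}$. By Theorem 5.2, $J1_E=Rh$ for some $h\in L^{2-}(B')$. On lines meeting $B'$ we have
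$$R(u^\dagger-h)=(1-2\cdot1_E)\,Ru^\dagger,$$
and on all other lines $Rh=0$. Hence the data are unchanged. By (5.2) and Lemma 4.3(iii), $\|h\|_p\le C_p\sum_{k\ge k_0}N_k^{-1}$, which tends to zero as $k_0\to\infty$.

Finally, (4.2) with $k=k_0$ and $\psi=1$ gives
$$\int_XJ1_{E_{k_0+1}}=\epsilon_{k_0}\Big(\int_XP+o(1)\Big).$$
All later steps change this integral by at most $C\sum_{k>k_0}N_k^{-r}=o(\epsilon_{k_0})$. Thus $\int_XJ1_E>0$ for large $k_0$, and $h\ne0$. ∎

Theorems 3.2 and 5.3 together prove the equivalence stated in the introduction.

For the second result, note that $u\in C^\infty(\overline B)$ has the sinogram
$$Ru=\sin\phi\int_{-1}^1u(\cos\phi\,\omega+t\sin\phi\,\omega^\perp)\,dt,\tag{5.3}$$
and that the integral is smooth on $\mathbb T^2$. Hence the data of every positive $u^\dagger\in C^\infty(\overline B)$ have the form considered next.

**Theorem 5.4.** *Let $v$ be the even function that equals $v_0\sin^2\phi$ on $X$, where $v_0\in C^\infty(\mathbb T^2)$ is positive and otherwise arbitrary. Then $\mathcal G(w)=v$ has infinitely many solutions in $L^{2-}(B)$. Moreover, every $u_*\in C^\infty(\overline B)$ with $\sup_X\mathcal G(u_*)/v<1$ is a limit of such solutions in the sense of distributions.*

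*Proof.* Put $b:=\sqrt{v_0}\,\sin\phi$, $J:=2b$ and $P:=b-Ru_*$. By (5.3) and the strict inequality, Assumption 2.2 holds. Run Algorithm 1 with $\epsilon_{k_0}=1$, which satisfies (4.1). Theorem 5.2 gives $h\in L^{2-}(B)$ with $Rh=J1_E-P$. Then $w:=u_*-h$ satisfies $Rw=(1-2\cdot1_E)\,b$, so $\mathcal G(w)=v$.

Now let $k_0\to\infty$. The functions $g_{k_0+1}$ are uniformly bounded, and by (4.2) they tend weakly to zero in $L^2(X)$. By Lemma 4.3(ii), $\|Rh-g_{k_0+1}\|_{L^1(X)}\to0$. Hence $h\to0$ and $w\to u_*$ as distributions. The choice $u_*=0$ is always allowed and is not a solution, so there are infinitely many distinct solutions. ∎

In contrast, Lemma 3.1 shows that such data can have an $L^2$ solution only if $\sqrt v$ satisfies all the conditions (2.1).

## 6. Examples and discussion

### 6.1. The logarithmic bound is sharp

In (3.1), $o$ cannot be replaced by $O$ for any nonzero polynomial image $u^\dagger$. Let $n$ be its degree and fix an even integer $M>2n+1$. Let $S_L$ be the Fejér mean of order $L$ of $\operatorname{sgn}\cos t$. It contains only the harmonics $\cos jt$ with odd $j\le L$, with coefficients $O(1/j)$. Moreover, $|S_L|\le1$ and $\|S_L-\operatorname{sgn}\cos\|_2^2\le C/L$.

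For $|l|<m\le n+1$ and $j\ge1$ we have
$$\cos(jM\phi)\,e_{m,l}=\tfrac12(e_{jM+m,l}-e_{jM-m,l}),\qquad jM-m>|l|.$$
By Proposition 2.1, $S_L(M\phi)Ru^\dagger$ is therefore the sinogram of a polynomial of squared norm at most $C\sum_{j\le L}1/j$. With $L=\lceil\delta^{-2}\rceil$ we obtain polynomials $w_\delta$ such that
$$\|\mathcal G(w_\delta)-\mathcal G(u^\dagger)\|_{L^2(Z)}=O(\delta),\qquad\|w_\delta\|_2^2=O(\log(1/\delta)).$$
Yet $Rw_\delta\to\operatorname{sgn}\cos(M\phi)\,Ru^\dagger\ne\pm Ru^\dagger$. By Lemma 5.1, this limit is the sinogram of a further solution in $L^{2-}(B)$.

### 6.2. Consequences for iterative regularization

The convergence theory of [3] uses the tangential cone condition of [11]. For $\mathcal G:L^2(B)\to L^2(Z)$, it requires some $\zeta<1$ such that
$$\|(Rh)^2\|\le\zeta\,\|2Ru\,Rh+(Rh)^2\|\tag{6.1}$$
whenever $u$ and $u+h$ lie in a given ball.

This fails in every ball. Choose a bounded $u$ in its interior, and let $h:=\varepsilon^{-1/4}1_T$ with $T:=(-\frac12,\frac12)\times(0,\varepsilon)$, so that $\|h\|_2\to0$. From $R1_T\le\min\{2,\varepsilon/|\cos\theta|\}$ and $\int R1_T\,ds=\varepsilon$ we get
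$$\|Ru\,Rh\|\le C\varepsilon^{3/4}\sqrt{\log(1/\varepsilon)}.$$
On the other hand, $R1_T\ge1$ on a set of lines of measure at least $c\varepsilon^2$, so $\|(Rh)^2\|\ge c\varepsilon^{1/2}$. The quotient of the two norms in (6.1) therefore tends to $1$.

Theorem 3.2 gives a convergence criterion that does not need (6.1). If DDIR, or any other method, terminates by the discrepancy principle $\|\mathcal G(u^\delta)-v^\delta\|\le\tau\delta$, its output satisfies the first condition in (3.1). For a nonnegative lower semicontinuous image, the outputs then converge to $u^\dagger$ as distributions, up to sign, provided that
$$\|u^\delta\|_2=o\big(\sqrt{\log(1/\delta)}\big).$$
If the norms stay bounded, the convergence is weak in $L^2(B)$. By Theorem 5.3, a bound in $L^p$ with $p<2$ cannot take the place of this condition, even when the data are fitted exactly.

## 7. Conclusion

For phase retrieval CT with all directions, the choice of $L^2$ as the image space decides whether the problem is identifiable. Nonnegative lower semicontinuous images and generic signed images are determined there up to a global sign. For every $p<2$, nonzero smooth nonnegative images have arbitrarily small, localized perturbations that the data cannot detect, and smooth positive data are subject to no consistency conditions.

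We have not shown that DDIR terminates on this problem, or that its outputs obey the growth bound of Section 6.2. It also remains open whether Theorem 3.2 holds without lower semicontinuity, and whether Theorem 5.3 extends to general images with edges.

## References

1. R. Alaifari, I. Daubechies, P. Grohs and G. Thakur, *Reconstructing real-valued functions from unsigned coefficients with respect to wavelet and other frames*, arXiv:1601.07579.
2. G. Alberti, G. Bouchitté and P. Seppecher, *Un résultat de perturbations singulières avec la norme $H^{1/2}$*, C. R. Acad. Sci. Paris Sér. I Math. 319 (1994), 333–338.
3. H. Bajpai, A. K. Giri, T. Jahn and A. Jha, *On the convergence of an adaptive denoiser driven iterative regularization with early stopping*, arXiv:2604.20360.
4. R. Balan, P. Casazza and D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal. 20 (2006), 345–356.
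5. J. Bourgain, H. Brezis and P. Mironescu, *Lifting in Sobolev spaces*, J. Anal. Math. 80 (2000), 37–86.
6. A. M. Cormack, *Representation of a function by its line integrals, with some radiological applications. II*, J. Appl. Phys. 35 (1964), 2908–2913.
7. C. De Lellis and L. Székelyhidi Jr., *The Euler equations as a differential inclusion*, Ann. of Math. 170 (2009), 1417–1436.
8. A. Fannjiang, *Uniqueness theorems for tomographic phase retrieval with few diffraction patterns*, arXiv:2112.14726.
9. A. Hanafy and C. I. Zanelli, *Quantitative real-time pulsed Schlieren imaging of ultrasonic waves*, Proc. IEEE Ultrasonics Symposium (1991), 1223–1227.
10. M. Haltmeier, R. Kowar, A. Leitão and O. Scherzer, *Kaczmarz methods for regularizing nonlinear ill-posed equations II: Applications*, Inverse Probl. Imaging 1 (2007), 507–523. For the measurement system, see [9].
11. M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.
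12. R. M. Hardt, *Semi-algebraic local-triviality in semi-algebraic mappings*, Amer. J. Math. 102 (1980), 291–302.
13. M. V. Klibanov and V. G. Romanov, *Reconstruction formula for a 3-d phaseless inverse scattering problem for the Schrödinger equation*, arXiv:1412.8210.
14. J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954), 383–396.
15. A. Seeger, C. D. Sogge and E. M. Stein, *Regularity properties of Fourier integral operators*, Ann. of Math. 134 (1991), 231–251.
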